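# Clutter forces depth: recognition needs a logarithmic hierarchy, whatever the nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An isolated object can be recognized at any position by a network of constant depth and polynomial width. We prove that this fails in clutter. Our networks have arbitrary linear filters at the input, layers of arbitrary two-input nodes, and a thresholded linear readout. The task is Euclidean matching of a $k$-pixel template with inverse-polynomial margin. For a template of any shape, polynomial width requires depth $\Omega(\log k)$, and binary trees of depth $\lceil\log_2 k\rceil$ suffice. Nothing is assumed about the weights, the smoothness or growth of the nonlinearities, or the size of the output. If the output has polynomially many bits of dynamic range, the optimal depth is $\log_2k-O(\log\log k)$, even when exponential width $2^{ck}$ is allowed. The main tool is a Harnack-type theorem: near a random subspace, any sum of functions of few linear forms can be replaced by one with the same robust signs and polynomially many bits of dynamic range.

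## 1 Introduction

Poggio, Anselmi and Rosasco [1] proposed that vision needs hierarchies because objects appear at unknown positions among other objects. They supported this by showing that clutter changes a globally pooled signature. That does not exclude a shallow classifier, and they noted that their argument was far from a full formalization. They also suggested that the benefit of depth depends little on the nonlinearity, and that the decisive parameter is the *order* of a network in the sense of Minsky and Papert. We prove a theorem that joins these three ideas.

## 2 Summary of argument

We study classifiers that threshold a sum of $n$ units, each an arbitrary function of $r$ linear filters. With $L$ layers of two-input nodes, $r\le 2^L$. The scene contains $m$ objects of $k$ pixels each. Below, $c$ and $C$ denote positive absolute constants whose values may change.

- Translation without clutter needs only $r=3$, and clutter without translation needs only $r=1$. Trees of depth $\lceil\log_2k\rceil$ handle both together (Proposition 1).
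- If the output has $b$ bits of dynamic range and $k\ge Cm$, handling both requires $n\ge 2^m/(C(b+1)m^8)^r$ (Theorem 1). So for polynomial $b$, only $O(\log\log k)$ levels of the tree can be saved without exponential width.
- Arbitrary nonlinearities can grow arbitrarily fast and cancel arbitrarily well, so $b$ has no a priori bound. We show that near a random subspace this freedom is useless (Theorem 2). This is the main new step.
- Consequently, if $k\ge Cm^8$, **every** network that solves the task satisfies $r\log(nk)\ge cm$ (Theorem 3). At polynomial width the depth must be logarithmic.

## 3 Previous work

Minsky and Papert [2] proved that recognizing figures in context needs unbounded order. Their units read a few raw pixels. Ours read a few arbitrary filters, each of which may cover the whole image.

The theory that grew from [1] mainly concerns approximation of real-valued functions [3]. So do the depth separations of Eldan and Shamir [4], Daniely [5], and Safran, Reichman and Valiant [6]; the last two also bound the weights. Safran's recent hierarchy [7] covers all depths of ReLU networks with unrestricted weights, for squared error on a domain of exponential radius. An approximation lower bound does not by itself stop a network from getting every sign right.

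For thresholded outputs on Boolean inputs, exponential bounds are known when the first-layer weights are restricted [8, 9]. Tomar [10] allows arbitrary bottom weights when the top gate is not a threshold. We know of no earlier superpolynomial bound at inverse-polynomial margin that allows growing order, arbitrary filters, arbitrary nonlinearities and a thresholded output together.

Section 5.2 adapts known methods. It uses Forster's rescaling [11], the smooth dual witnesses of Razborov and Sherstov [12], and Sherstov's amplification of one-sided approximation [13]. Spherical harmonics were applied to inner-product targets in [5]. In Section 6, the difference identity is classical for ridge functions (compare [14]), the sets $M(x)$ are Macbeath regions [15], and Lemma 4 is a convex analogue of passing to a subgraph of large minimum degree. The standard facts (A1)–(A6) that we use are stated in the Appendix.

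## 4 Network components and the task

**Definition 1.** A *network of width $n$ and order $r\ge1$* on $\mathbb R^p$ is a function
$$N(x)=\sum_{i=1}^n\sigma_i(W_ix),$$
where $W_i$ is a real $r\times p$ matrix and $\sigma_i:\mathbb R^r\to\mathbb R$ is Borel and bounded on bounded sets.

The $i$-th unit is invariant under translations by $E_i=\ker W_i$, a subspace of codimension at most $r$. Affine substitutions preserve width and order. So does integrating translates of $N$ over a bounded set.

**Examples.** One-hidden-layer networks have order 1. Convolution, rectification and max-pooling over $r$ positions give order $r$. A *binary network of depth $L$* has any number of linear filters, then $L$ layers of arbitrary locally bounded Borel two-input nodes, then a linear readout of $n$ nodes. It has order at most $2^L$. This includes the linear combinations of trees in Equation 6 of [1].

**Scenes.** The retina is a set $\Omega\subset\mathbb Z^2$ of $d$ pixels. The template is any $t\in[\frac13,\frac23]^T$, where $T\subset\mathbb Z^2$ is any set of $k\ge2$ pixels. A *window* is a translate $g+T\subset\Omega$, and $x_g\in\mathbb R^T$ is the part of the image $x$ that it contains. We write $|\cdot|$ for the Euclidean norm.

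An *$m$-scene* is an image with values in $[\frac16,1]$ on $m$ windows, its *objects*, and value $0$ elsewhere, such that no window meets two objects. We always assume that the retina has room for an $m$-scene. For a square template, $d=O(mk)$ is enough.

**Definition 2.** Fix a tolerance $0<\tau\le\frac1{18}$ and a margin $0<\gamma<1$. Label an image by
$$y(x)=+1\ \text{ if }\min_g|x_g-t|\le(1-\gamma)\tau,\qquad y(x)=-1\ \text{ if }\min_g|x_g-t|\ge(1+\gamma)\tau .$$
A network *recognizes $t$ among $m$ objects* if $yN>0$ on all labelled $m$-scenes. It does so *with $b$ bits* if, in addition, $|N|\le1$ on all $m$-scenes and $yN\ge2^{-b}$ on the labelled ones.

A window that is not an object contains a background pixel, so it is at distance at least $\frac13$ from $t$. The label of a scene therefore depends only on the distances of its objects from $t$.

## 5 Why clutter needs hierarchies

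### 5.1 Neither translation nor clutter alone needs depth

If the position $g$ to be tested is known, then $\tau^2-|x_g-t|^2$ decides the match in any clutter. This network has order 1 and width $k$.

Suppose instead that there is one object, at an unknown position $g_0$. Let $a$ and $z$ be the lexicographically first and last pixels of $T$. Both $g+a$ and $g+z$ lie in $g_0+T$ exactly when $g=g_0$. Hence the task is solved by
$$\sum_g\sum_{j\in T}\mathbf 1[x_{g+a}>0]\,\mathbf 1[x_{g+z}>0]\Big(\frac{\tau^2}{k}-(x_{g+j}-t_j)^2\Big).$$

Finally,
$$\sum_g\Big[\big(\tau^2-|x_g-t|^2\big)_+-\frac{\gamma\tau^2}{2d}\Big]$$
has the correct sign on every labelled image. Each term is a binary tree that squares at the bottom, adds in the middle and rectifies at the top. We have proved the following.

**Proposition 1.** *Recognition at a known position is possible with order 1 and width $k$. Recognition of an isolated object at any position is possible with order 3 and width $dk$. Recognition at any position in any clutter is possible with a binary network of depth $\lceil\log_2k\rceil$ and width $d$.*

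### 5.2 A union of balls has exponential sign-rank

Fix $m\ge1$ and put
$$\ell=1024m,\qquad s_0=\tfrac1{16},\qquad \Delta=\tfrac1{32m^2},\qquad s_*=s_0+\Delta .$$
For $u,v\in(S^{\ell-1})^m$ let $s_g=\langle u_g,v_g\rangle$, $g=1,\dots,m$. Call $(u,v)$ *negative* if every $s_g$ lies in $[-s_0,s_0]$. Call it *positive* if every $s_g$ lies in $[-s_0,s_0]\cup\{s_*\}$ and at least one equals $s_*$.

**Lemma 1.** *Let $P(u,v)=\langle\varphi(u),\psi(v)\rangle$, where $\varphi,\psi$ are polynomial maps to $\mathbb R^R$. If $P>0$ on positive pairs and $P<0$ on negative pairs, then $R\ge2^m/3$.*

*Proof.* **Two laws with matching moments.** By (A6), every polynomial $f$ of degree at most $m$ satisfies $|f(s_*)|\le\cosh(1)\max_{[-s_0,s_0]}|f|$. By Hahn–Banach there is a signed measure $\alpha=\alpha_+-\alpha_-$ on $[-s_0,s_0]$, of total variation at most 2, with $\int f\,d\alpha=f(s_*)$ for these $f$. Its total mass is 1, so $\|\alpha_+\|\le\frac32$.

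Let $\lambda$ be the law of the inner product of two independent uniform unit vectors in $\mathbb R^\ell$, conditioned on $[-s_0,s_0]$. Let $\delta_*$ be the point mass at $s_*$. With $\beta=2-\|\alpha_+\|\ge\frac12$, define the probability measures
$$\mu=\tfrac12(\alpha_++\beta\lambda),\qquad \mu_0=\alpha_-+\beta\lambda .$$
Then $\mu\ge\lambda/4$, and $\mu$ has the same moments as $(\mu_0+\delta_*)/2$ up to degree $m$. Put
$$\pi_-=\mu^{\otimes m},\qquad \pi_+=2^{-m}\big[(\mu_0+\delta_*)^{\otimes m}-(\mu_0-\delta_*)^{\otimes m}\big].$$
Here $\pi_+$ is a probability measure under which an odd number of coordinates equal $s_*$. A monomial of total degree below $m$ misses some variable, so $(\mu_0-\delta_*)^{\otimes m}$ annihilates it. Thus $\pi_+$ and $\pi_-$ agree on all polynomials of total degree below $m$.

Draw $s$ from $\pi_\pm$. Then draw each $(u_g,v_g)$ independently and uniformly among pairs of unit vectors with inner product $s_g$. Write $\mathbb E_\pm$ for the resulting expectations. They are supported on positive and negative pairs respectively.

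**A spectral bound.** By (A5), $\mathbb E_\pm[f(u)h(v)]=\langle f,T_\pm h\rangle_{L^2}$, where $T_\pm$ acts on products of spherical harmonics of degrees $j_1,\dots,j_m$ as the scalar $\int\prod_gP_{j_g}(s_g)\,d\pi_\pm$. The two scalars coincide when $\sum_g j_g<m$.

For $|s|\le s_*\le\frac3{32}$, (A5) gives $|P_j(s)|\le\mathbb E X^{j/2}$, where $X=s^2+(1-s^2)\xi^2\in[0,1]$. Moreover
$$\|X\|_{L^m}\le s_*^2+\frac m{\ell-1}\le\frac1{64}.$$
Therefore $|P_j(s)|\le8^{-\min(j,m)}$, and
$$\|T_+-T_-\|\le2\cdot8^{-m}.\tag{1}$$

**Rescaling.** We may assume that the components of $\psi$ are linearly independent on $(S^{\ell-1})^m$. By analyticity, each nonzero combination of them vanishes only on a null set. Neither $\varphi$ nor $\psi$ vanishes anywhere, since every point belongs to a negative pair.

Put $\hat\psi=\psi/|\psi|$. By compactness there is $\kappa\in(0,1)$ such that $\Pr(|\langle e,\hat\psi\rangle|\le\kappa)\le\frac1{2R}$ for all unit vectors $e$. If $\det Q=1$, then $|Q\hat\psi|\ge\|Q\|^{1-R}$. Also $|Q\hat\psi|\ge\|Q\|\,|\langle e,\hat\psi\rangle|$ for a top right singular vector $e$. Hence
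$$\mathbb E\log|Q\hat\psi|\ge\log\kappa+\tfrac12\log\|Q\|,$$
so the left side attains a minimum on $\{\det Q=1\}$. At a minimizer, let $\tilde\psi$ and $\tilde\varphi$ be the unit vectors in the directions of $Q\psi$ and $Q^{-\top}\varphi$. Differentiating along traceless symmetric perturbations gives $\mathbb E\,\tilde\psi\tilde\psi^\top=I/R$.

The function $\tilde P=\langle\tilde\varphi(u),\tilde\psi(v)\rangle$ has the sign of $P$, and $|\tilde P|\le1$. For independent uniform $u,v$ we have $\mathbb E|\tilde P|\ge\mathbb E\tilde P^2=1/R$. By (A4), such a pair fails to be negative with probability at most $2me^{-2m}\le2^{-m}$. Now use $\mu\ge\lambda/4$ for the first inequality below, and (1) with Cauchy–Schwarz for the last:
$$4^{-m}\Big(\frac1R-2^{-m}\Big)\le\mathbb E_-|\tilde P|\le\mathbb E_+\tilde P-\mathbb E_-\tilde P\le2\cdot8^{-m}.$$
Thus $1/R\le3\cdot2^{-m}$. ∎

### 5.3 With finite precision, the binary tree has nearly optimal depth

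Put $\gamma_0=1/(400m^2)$. Label a point $q\in(\mathbb R^\ell)^m$ with $\max_g|q_g|\le2$ by $y=+1$ if $\min_g|q_g|\le1-\gamma_0$, and by $y=-1$ if $\min_g|q_g|\ge1+\gamma_0$.

**Lemma 2.** *Let $F$ be a network of width $n$ and order $r$ on $(\mathbb R^\ell)^m$. Suppose that $|F(q)|\le1$ for $|q|\le3\sqrt m$, and that $yF\ge2^{-b}$ at labelled points. Then*
$$n\,\big(C(b+1)m^8\big)^r\ge2^m .$$

*Proof.* Substitute $q=(u-v)/\sqrt{2-s_0-s_*}$, and call the resulting network $F_1(u,v)$. This linear substitution has norm below $1.1$.

For unit vectors, $s_g\le s_0$ gives $|q_g|^2\ge1+\Delta/2$, while $s_g=s_*$ gives $|q_g|^2\le1-\Delta/2$. In both cases $|q_g|\le1.5$, and $|q_g|$ differs from 1 by at least $\Delta/5=2.5\gamma_0$. So $yF_1\ge2^{-b}$ on the ball of radius $\gamma_0$ about each positive or negative pair, where $y$ is the sign of the pair. These balls lie in the ball $B\subset\mathbb R^{2m\ell}$ of radius $\Lambda=\sqrt{2m}+1$ about the origin, and $|F_1|\le1$ on $B$.

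For $w=(u,v)$ define the polynomial
$$P(w)=\int_BF_1(z)\Big(1-\frac{|z-w|^2}{4\Lambda^2}\Big)^Ddz .$$
The kernel is nonnegative for $w,z\in B$. Put $a=\gamma_0^2/(16\Lambda^2)$. At a positive or negative pair, compare the region $|z-w|\le\gamma_0/2$ with the region $|z-w|>\gamma_0$. This gives
$$\frac{yP(w)}{\operatorname{vol}B}\ge2^{-b}\Big(\frac{\gamma_0}{2\Lambda}\Big)^{2m\ell}(1-a)^D-(1-4a)^D .$$
Since $(1-4a)/(1-a)\le e^{-3a}$ and $1/a=O(m^5)$, the right side is positive for some $D\le C(b+1)m^8$.

Consider the contribution of one unit of $F_1$, with invariance subspace $E$. It is a polynomial in $w$ of degree at most $2D$. It is invariant under the orthogonal group of $E$, because the unit and $B$ are. It is therefore a polynomial in $|w|^2$ and the projection of $w$ onto $E^\perp$.

On the product of spheres, $|w|^2=2m$. There the contribution is a polynomial of degree at most $2D$ in $r$ linear forms of $(u,v)$. Expanding in the $u$-parts of these forms writes it as a sum of at most $(2D+1)^r$ products of a polynomial in $u$ and a polynomial in $v$. Lemma 1 now gives $n(2D+1)^r\ge2^m/3$. ∎

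To apply the lemma, suppose that $k\ge\ell$ and identify $\mathbb R^\ell$ with $\ell$ pixels of $T$. Fix positions for $m$ objects and give them the contents $t+\tau q_g$. If $\tau\le1/(18\sqrt m)$, every $q$ with $|q|\le3\sqrt m$ produces an $m$-scene. If $\gamma\le\gamma_0$, a labelled $q$ produces a scene with the same label. This proves our first lower bound.

**Theorem 1.** *Let $k\ge1024m$, $\gamma\le1/(400m^2)$ and $\tau\le1/(18\sqrt m)$. If a network of width $n$ and order $r$ recognizes $t$ among $m$ objects with $b$ bits, then*
$$n\ge\frac{2^m}{\big(C(b+1)m^8\big)^r}.$$
*In particular, for $m=\lfloor k/1024\rfloor$, such a binary network of width at most $2^{m/2}$ has depth*
$$L\ge\log_2k-\log_2\log\big((b+1)k\big)-C .$$

## 6 A general framework: unlimited precision does not help

We now remove the assumption on $b$. The result of this section concerns arbitrary networks and does not refer to any task.

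**Theorem 2.** *Let $N$ be a network of width $n$ and order $r$ on $\mathbb R^p$. Let $Z_1,\dots,Z_\nu$ be random vectors, each a standard Gaussian vector of some subspace of $\mathbb R^p$. Put*
$$Gq=\sum_aq_aZ_a,\qquad \rho=C\sqrt{r+\log(2n\nu)} .$$
*With probability at least $\frac34$, there is a network $F$ of width $n$ and order $r$ on $\mathbb R^\nu$ such that, for all $q$ with $\|q\|_1\le\frac1{64}$:*

1. *$|F(q)|\le1$;*
2. *if $y\in\{\pm1\}$ and $yN>0$ on the ball $B(Gq,\rho)$, then $yF(q)\ge2^{-Cn^2p^2}$.*

The difficulty is that almost all the mass of $|N|$ in a ball may lie in a tiny cap. We replace the ball by a convex body adapted to the filters. In that body, a controlled fraction of the mass can be moved to a point with room in most directions.

We write $\mathbb G_E$ for standard Gaussian measure on a subspace $E$, and $\mathbb G$ when $E=\mathbb R^p$. We write $Z$ for a standard Gaussian vector in $\mathbb R^p$, and $\Pi_i$ for the orthogonal projection onto $E_i^\perp$.

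### 6.1 Mass can be moved along invariant directions

**Lemma 3.** *Let $Y$ be a bounded Borel set and $I(x)=\int_{x+Y}|N|$. For any $x$ and any vectors $a_i\in E_i$, $i=1,\dots,n$, there is a nonempty $S\subset\{1,\dots,n\}$ with*
$$I\Big(x+\sum_{i\in S}a_i\Big)\ge2^{-n}I(x).$$

*Proof.* The difference operator with step $a_i$ annihilates unit $i$, and these operators commute. Hence $\sum_S(-1)^{|S|}N(z+\sum_{i\in S}a_i)=0$ for all $z$. Isolate the term $S=\emptyset$, take absolute values and integrate over $z\in x+Y$. ∎

### 6.2 A convex body with no small fibres

Put $\varepsilon=1/(4n)$ and $\rho_0=\sqrt r+\sqrt{2\log(4n)}$.

**Lemma 4.** *There is a compact convex set $K\subset B(0,2\sqrt p)$ with nonempty interior such that, for all $x\in K$ and all $i$,*
$$|\Pi_ix|\le\rho_0\qquad\text{and}\qquad\mathbb G_{E_i}\{e\in E_i:\Pi_ix+e\in K\}\ge\varepsilon .$$

*Proof.* Let $K_0=\{x:|x|\le2\sqrt p,\ |\Pi_ix|\le\rho_0\text{ for all }i\}$. Markov's inequality and (A1) give $\mathbb G(K_0)\ge\frac12$. Among nonempty compact convex sets $K\subset K_0$, maximize
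$$\Psi(K)=\mathbb G(K)-\varepsilon\sum_i\mathbb G_{E_i^\perp}(\Pi_iK).$$
This functional is continuous in the Hausdorff metric, so a maximizer exists by Blaschke's selection theorem. It satisfies $\mathbb G(K)\ge\Psi(K_0)\ge\frac14$, and so has nonempty interior.

Fix $i$, and let $f(z)=\mathbb G_{E_i}\{e:z+e\in K\}$ for $z\in E_i^\perp$. By (A2), the set $U=\{f\ge\varepsilon\}\subset\Pi_iK$ is compact and convex. It is nonempty because $f$ has mean at least $\frac14$. Replacing $K$ by $K\cap\Pi_i^{-1}U$ increases $\Psi$ by at least
$$\int_{\Pi_iK\setminus U}(\varepsilon-f)\,d\mathbb G_{E_i^\perp}.$$
The integrand is positive, so $\Pi_iK\setminus U$ is a null set. Since $U$ is closed and $\Pi_iK$ is the closure of its interior in $E_i^\perp$, we get $U=\Pi_iK$. ∎

For $x\in K$ put
$$M(x)=(K-x)\cap(x-K),\qquad w(x)=|x|+\max_j\mathbb E\operatorname{dist}\big(Z,\,2M(x)\cap E_j\big).$$
The set $M(x)$ is the largest symmetric set whose translate by $x$ lies in $K$. It is compact, convex and contained in $B(0,2\sqrt p)$. For convex combinations, $M(\sum\lambda_ax_a)\supset\sum\lambda_aM(x_a)$. It follows that $w$ is convex. Also $w\le3\sqrt p$ on $K$.

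**Lemma 5.** *For every $x\in K$ and every $i$, there is a point $c_i(x)\in K\cap(x+E_i)$ with $w(c_i(x))\le C\sqrt{r+\log(2n)}$.*

*Proof.* Let $K'=\{e\in E_i:\Pi_ix+e\in K\}$. For $u\in E_i$ put
$$Y_u=\{v\in E_i:(u+v)/\sqrt2\in K'\text{ and }(u-v)/\sqrt2\in K'\}.$$
This set is symmetric and convex. For independent standard Gaussian $u,v$, the vectors $(u\pm v)/\sqrt2$ are also independent standard Gaussians. Hence the mean of $\mathbb G_{E_i}(Y_u)$ is $\mathbb G_{E_i}(K')^2\ge\varepsilon^2$.

The set of $u$ with $\mathbb G_{E_i}(Y_u)\ge\varepsilon^2/2$ therefore has measure at least $\varepsilon^2/2$. By (A2) it is compact and convex. By (A1) it contains a point $u$ with $|u|\le\zeta:=\sqrt{2\log(2/\varepsilon^2)}$. Set $c_i(x)=\Pi_ix+u/\sqrt2$. Then $c_i(x)\in K$, $|c_i(x)|\le\rho_0+\zeta$ and $Y_u\subset2M(c_i(x))$.

Fix $j$ and put $E=E_i\cap E_j$, a subspace of codimension at most $2r$. The Gaussian measure of the sections of $Y_u$ parallel to $E$ is an even log-concave function, so it is largest at the central section. Hence $\mathbb G_E(Y_u\cap E)\ge\varepsilon^2/2$. Splitting $Z$ along $E^\perp\oplus E$ and using (A1) gives
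$$\mathbb E\operatorname{dist}(Z,Y_u\cap E)\le\sqrt{2r}+\zeta .$$
This bounds $w(c_i(x))$ as claimed. ∎

### 6.3 A point with both mass and room

Put $\eta=1/(32\sqrt p)$.

**Lemma 6.** *There is an interior point $\bar x$ of $K$ with $w(\bar x)\le\rho_1:=C\sqrt{r+\log(2n)}$ such that $M=M(\bar x)$ satisfies*
$$\int_{\bar x+M/2}|N|\le2^{Cn^2p^2}\int_{\bar x+\eta M}|N|.\tag{2}$$

*Proof.* Let $\kappa=\eta/(2\sqrt p)$ and $\Phi(x)=\int_{x+\kappa M(x)}|N|$. This function is bounded on $K$ and vanishes on its boundary. Choose an interior point $x_0$ with $\Phi(x_0)\ge\frac12\sup_K\Phi$.

Keep the set $Y=\kappa M(x_0)$ fixed. Given $x_s\in K$, apply Lemma 3 with $a_i=(c_i(x_s)-x_s)/(2n)$, and move to the point it provides:
$$x_{s+1}=\Big(1-\frac{|S|}{2n}\Big)x_s+\frac1{2n}\sum_{i\in S}c_i(x_s)\in K.$$
Each $x_s$ is a convex combination of $x_0$ and points supplied by Lemma 5. At each step the coefficient of $x_0$ is multiplied by a number in $[\frac12,1-\frac1{2n}]$. Stop as soon as this coefficient is at most $1/\sqrt p$, and call the resulting point $\bar x$. This takes at most $\lceil n\log p\rceil$ steps, and the coefficient is then at least $1/(2\sqrt p)$.

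Convexity of $w$ gives $w(\bar x)\le\rho_1$. Also $M\supset M(x_0)/(2\sqrt p)$, so $\bar x$ is interior and $Y\subset\eta M$. Therefore
$$\int_{\bar x+\eta M}|N|\ge2^{-n\lceil n\log p\rceil}\,\Phi(x_0).$$

By volume comparison, $\bar x+M/2$ is covered by at most $(3/\kappa)^p$ sets $z+\kappa M/2$ with $z\in\bar x+M/2$. Each such $z$ has $M(z)\supset M/2$. Hence
$$\int_{\bar x+M/2}|N|\le(3/\kappa)^p\sup_K\Phi\le2(192p)^p\,\Phi(x_0).$$
The two estimates give (2). ∎

### 6.4 Proof of Theorem 2

The point $\bar x$ and the set $M$ do not depend on the vectors $Z_a$. Each $Z_a$ has the law of an orthogonal projection of $Z$. Jensen's inequality therefore gives $\mathbb E\operatorname{dist}(Z_a,2M\cap E_j)\le\rho_1$.

Put $\rho_2=\rho_1+\sqrt{2\log(4n\nu)}\ge1$. By (A1) and a union bound, with probability at least $\frac34$ there are points
$$z_a^j\in2M\cap E_j\quad\text{with}\quad|z_a^j-Z_a|\le\rho_2\qquad\text{for all }a,j.$$
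Define $A_jq=\sum_aq_az_a^j$ and $H=M\cap B(0,\rho_2)$. For $\|q\|_1\le\frac1{64}$ we have
$$A_jq\in\tfrac1{32}M\cap E_j,\qquad(A_j-A_1)q\in\tfrac1{16}H,\qquad\eta M\subset\tfrac1{16}H.\tag{3}$$

Consider
$$F_0(q)=\int_{H/4}N(\bar x+A_1q+h)\,dh .$$
This is a network of width $n$ and order $r$. By (3), the set $\bar x+A_1q+H/4$ lies in $\bar x+M/2$. Hence
$$|F_0(q)|\le J:=\int_{\bar x+M/2}|N|.$$
The same set has positive volume and lies in $B(Gq,2\rho_2)$. We choose the constant in $\rho$ so that $\rho\ge2\rho_2$.

It remains to bring mass from $\bar x$ to this set. Let $s=\lceil n/\eta\rceil$. Starting from $\bar x$, apply Lemma 3 repeatedly with $Y=\eta M$ and $a_j=A_jq/s$. Let $n_j$ count how often $a_j$ has been added, and stop as soon as $s'=\sum_jn_j\ge s$. There are at most $s$ rounds, and $s'-s<n\le\eta s$. The endpoint $z$ satisfies
$$z-\bar x-A_1q=\sum_j\frac{n_j}{s}(A_j-A_1)q+\frac{s'-s}{s}A_1q\in\tfrac18H+\tfrac1{16}H .$$
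Thus $z+\eta M\subset\bar x+A_1q+H/4$. Together with (2), this gives
$$\int_{\bar x+A_1q+H/4}|N|\ge2^{-ns}\int_{\bar x+\eta M}|N|\ge2^{-Cn^2p^2}J .$$

If $yN>0$ on $B(Gq,\rho)$, the left side is positive and equals $yF_0(q)$. So we take $F=F_0/J$. If $J=0$, no such $q$ exists and we take $F=0$. ∎

### 6.5 Clutter forces depth for every nonlinearity

Let $k\ge Cm^8$ with $C$ large, and let $\gamma\le\gamma_0/2$. Suppose that a network of width $n$ and order $r$ recognizes $t$ among $m$ objects. We show that $r\log(nk)\ge cm$. We may assume that $r\log(nk)\le m$.

Put $\alpha=1/(192m\sqrt\ell)$. Fix positions for $m$ objects and give them the contents
$$t+\frac{\tau}{\alpha\sqrt k}\,z_g,\qquad z=(z_1,\dots,z_m)\in(\mathbb R^k)^m .$$
This affine substitution yields a network $N$ on $\mathbb R^p$, with $p=mk$.

Choose $\ell$ independent standard Gaussian vectors in each factor $\mathbb R^k$. Then $\nu=m\ell$ and $Gq=(G_1q_1,\dots,G_mq_m)$, where the $G_g$ are Gaussian $k\times\ell$ matrices. The radius in Theorem 2 satisfies $\rho\le C\sqrt m$. By (A3), with probability at least $\frac34$, all singular values of all the $G_g$ lie within $C\sqrt m$ of $\sqrt k$. Fix an outcome for which this holds and Theorem 2 supplies a network $F$.

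We check that $q\mapsto F(\alpha q)$ meets the hypotheses of Lemma 2. If $|q|\le3\sqrt m$, then $\|\alpha q\|_1\le3\alpha m\sqrt\ell=\frac1{64}$, so $|F(\alpha q)|\le1$.

Now let $q$ have label $y$, and let $z\in B(\alpha Gq,\rho)$. For each $g$,
$$\left|\frac{|z_g|}{\alpha\sqrt k}-|q_g|\right|\le\frac{C\sqrt m}{\sqrt k}+\frac{\rho}{\alpha\sqrt k}\le\frac{Cm^2}{\sqrt k}\le\frac{\gamma_0}2 .$$
Every object is then within $3\tau\le\frac16$ of $t$, so $z$ produces an $m$-scene. The same estimate shows that this scene has label $y$. Hence $yN>0$ on the whole ball, and Theorem 2 gives $yF(\alpha q)\ge2^{-b}$ with $b=Cn^2m^2k^2$.

Lemma 2 now yields $2^m\le n(Cn^2k^2m^{10})^r\le(nk)^{Cr}$. This proves the main result.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge Cm^8$, $\gamma\le1/(800m^2)$ and $\tau\le\frac1{18}$. For every template $t$, every network of width $n$ and order $r$ that recognizes $t$ among $m$ objects satisfies*
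$$r\log(nk)\ge cm .$$
*In particular, for $m=\lfloor(k/C)^{1/8}\rfloor$, every binary network that does so has depth*
$$L\ge\tfrac18\log_2k-\log_2\log(nk)-O(1).$$

Together with Proposition 1, this settles the depth up to a constant factor for retinas and widths polynomial in $k$. It is constant for an isolated object and $\Theta(\log k)$ in clutter.

## 7 Remarks on order, precision and the scope of the results

- **Order is the resource being measured.** The nodes of a binary network have two inputs. With $f$ inputs per node, the depth bounds are divided by $\log_2f$. With unbounded fan-in, two hidden layers solve the task. Theorem 3 then says that some unit feeding the readout depends on at least $cm/\log(nk)$ independent filters.

- **Counting units is meaningful here.** Pathological activations led the authors of [1] to doubt the number of units as a measure of complexity. Theorem 3 covers those activations, and each unit may have its own.

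- **Finite-valued units need no precision hypothesis in Theorem 1.** Suppose the units take $V$ values in total, as in threshold networks or oblique decision forests. Then $N$ is a linear combination of $V$ indicators. By Cramer's rule, the coefficients can be re-chosen to have size at most $V!$ and margin 1. So $b\le\log_2(V\cdot V!)$, and $r\log(Vm)\ge cm$ under the conditions of Theorem 1.

- **Continuous grey levels are essential to Theorem 3.** On a finite set of images, one injective filter followed by an arbitrary nonlinearity solves any task. In particular, our results give no Boolean circuit lower bound.

- **What remains open.** The bounds are worst-case over scenes. The hard scenes have distractors close to the template and may contain several copies of the target. We prove no bound on the error probability under natural image statistics. We also do not know whether the constant $\frac18$ in Theorem 3 can be raised to the value 1 of Theorem 1.

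## Appendix: standard facts

**(A1) Gaussian concentration [16].** If $f$ is 1-Lipschitz and $Z$ is standard Gaussian, then $\Pr(f(Z)-\mathbb Ef(Z)\ge s)\le e^{-s^2/2}$ for $s\ge0$. Hence a closed set $Y$ of Gaussian measure at least $\delta$ satisfies $\mathbb E\operatorname{dist}(Z,Y)\le\sqrt{2\log(1/\delta)}$. If $Y$ is convex, Jensen's inequality gives the same bound for $\operatorname{dist}(0,Y)$.

**(A2) Prékopa's theorem [17].** If $K\subset E'\times E$ is compact and convex, then $z\mapsto\mathbb G_E\{e:(z,e)\in K\}$ is log-concave. It is upper semicontinuous by Fatou's lemma. So its superlevel sets at positive levels are compact and convex.

**(A3) Gaussian matrices [18].** For $k\ge\ell$, all singular values of a standard Gaussian $k\times\ell$ matrix lie within $\sqrt\ell+s$ of $\sqrt k$, with probability at least $1-2e^{-s^2/2}$.

**(A4) Spherical caps [19].** For independent uniform $u,v\in S^{\ell-1}$ and $s\ge0$, $\Pr(|\langle u,v\rangle|>s)\le2e^{-\ell s^2/2}$.

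**(A5) Spherical means [20].** Averaging a spherical harmonic of degree $j$ over $\{v\in S^{\ell-1}:\langle u,v\rangle=s\}$ gives $P_j(s)$ times its value at $u$. Here $P_j$ is the polynomial of degree $j$ given by
$$P_j(s)=\mathbb E\big(s+i\sqrt{1-s^2}\,\xi\big)^j,$$
where $\xi$ is one coordinate of a uniform point of $S^{\ell-2}$. Moreover $\mathbb E\,\xi^{2m}\le(2m-1)!!/(\ell-1)^m\le(m/(\ell-1))^m$.

**(A6) Chebyshev's extremal property [21].** If $f$ is a polynomial of degree at most $m$ and $h\ge0$, then
$$|f(1+h)|\le T_m(1+h)\max_{[-1,1]}|f|\le\cosh\big(m\sqrt{2h}\big)\max_{[-1,1]}|f| .$$
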